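# Exact Sample Complexity of Distribution-Free Identification by Sequential Sign-Perturbed Sums: Scalar Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method gives finite-sample guarantees for every independent, symmetric noise. Existing bounds give the order of its sample complexity, but not the number of observations lost by being distribution-free. We determine this number for scalar linear regression. We introduce a sequential version of SPS that decides when to stop and misses the true parameter by more than $\varepsilon$ with probability at most $\delta$, under the standard SPS assumptions alone. For i.i.d. data we compute its expected sample size up to an additive $o(1)$ as $\varepsilon\to0$. For smooth log-concave noise densities we prove a matching lower bound over all distribution-free procedures. Compared with the best procedure that knows the noise density, the guarantee costs a bounded, explicit number of observations. For a constant in Gaussian noise at $95\%$ confidence, this number tends to $2.42$.

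**Keywords:** randomized methods for identification, sample complexity, sequential estimation

## 1. Introduction

An identification experiment should run long enough to reach the required accuracy, and not much longer. For a constant in noise of variance $\sigma^2$, asymptotic theory recommends $z^2\sigma^2/\varepsilon^2$ observations, where $\varepsilon$ is the accuracy and $z$ is a normal quantile. This recommendation needs $\sigma$, and it carries no guarantee for non-Gaussian noise.

The Sign-Perturbed Sums (SPS) method (Csáji et al., 2015) does give a guarantee, for all independent noises that are symmetric about zero. Its scalar form is related to the subsample intervals of Hartigan (1969). Szentpéteri and Csáji (2023) started the study of its sample complexity with bounds for scalar regression under subgaussian noise. They later treated several parameters and outer ellipsoids (Szentpéteri and Csáji, 2024a,b). These bounds have the right order, $\varepsilon^{-2}$, but they lose constant factors and depend on noise parameters that the user does not know. For a fixed sample size, first-order efficiency is known for sign-perturbation regions (Weyer et al., 2017; Zinovev, 2026) and for intervals based on a known kurtosis bound (Derumigny et al., 2025). The widths of these sets are random and cannot be prescribed.

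If the noise level is unknown, a prescribed width requires a random sample size (Dantzig, 1940; Stein, 1945). The distribution-free stopping rules of Chow and Robbins (1965) and Sen and Ghosh (1971) reach their confidence level only asymptotically. For Gaussian noise, Simons (1968) obtained guaranteed coverage with boundedly many extra observations, and the second-order constant $(1+z^2)/2$ of that parametric problem is classical (Anscombe, 1953; Woodroofe, 1986).

We show that the full SPS guarantee also costs only boundedly many observations, and we find their exact number. For noise density $f$ and regressor $\varphi$, it tends to

$$
\frac{1+z^2}{4}\cdot\frac{\mathbb E\varphi^4}{(\mathbb E\varphi^2)^2}\cdot\frac{\int (f'')^2/f}{\big(\int (f')^2/f\big)^2}. \tag{1}
$$

The contributions of the paper are the following:

1. A sequential SPS algorithm with prescribed accuracy and non-asymptotic confidence (Theorem 1).
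2. Its expected sample size up to $o(1)$, for least squares and other smooth M-estimators (Theorem 7).
3. A matching lower bound and the optimum for a known noise density, which together give (1) (Theorem 11).

Several ingredients are borrowed. Counting extra observations is the deficiency concept of Hodges and Lehmann (1970). Edgeworth expansions conditional on absolute values were used for fixed-sample tests by Albers et al. (1976). Our validity argument is related to error spending in sequential permutation tests (Lan and DeMets, 1983; Mehta et al., 1994). The rule that we use for a known density stops on the observed information, as in Grambsch (1983).

Section 2 presents the algorithm and Section 3 derives its sample complexity. Section 4 proves optimality, Section 5 evaluates the constants in examples, and Section 6 concludes.

## 2. The Sequential Sign-Perturbed Sums algorithm

### 2.1 Problem setting and main assumptions

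We observe, one at a time, the pairs $(\varphi_t,y_t)$ generated by

$$
y_t=\varphi_t\theta^*+w_t,\qquad t=1,2,\dots,
$$

where all quantities are scalar. We make the standard SPS assumptions.

- **A1** *The noises $\{w_t\}$ are independent, and each is symmetric about zero.*
- **A2** *The regressors $\{\varphi_t\}$ are almost surely nonzero, and their sequence is independent of $\{w_t\}$.*

A *procedure* consists of a stopping time $N$ and an estimate $\tilde\theta$ based on the first $N$ observations. Both may be randomized. Given $\varepsilon>0$ and $\delta\in(0,1)$, we call a procedure *distribution-free* if

$$
\mathbb P\big(N<\infty,\ |\tilde\theta-\theta^*|>\varepsilon\big)\le\delta \tag{2}
$$

for every $\theta^*$ and all distributions satisfying A1 and A2.

Let $p$ be the standard normal density and $Q(x)\doteq2\int_x^\infty p$. Define $z$ by $Q(z)=\delta$, and put $c_z\doteq z\,p(z)$.

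### 2.2 The algorithm and its theoretical properties

The user chooses an odd score function $\psi\in C^4(\mathbb R)$ with $\psi'>0$, whose derivatives of orders one to four are bounded. The choice $\psi(x)=x$ gives least squares. Let

$$
g_{j,s}(\theta)\doteq\varphi_s^{\,j+1}\psi^{(j)}(y_s-\varphi_s\theta),\qquad\text{so that}\quad g_{j,s}'=-g_{j+1,s}.
$$

The estimate $\hat\theta_t$ is the unique zero of the strictly decreasing function $\sum_{s\le t}g_{0,s}$. Define

$$
A_t(\theta)\doteq\sum_{s\le t}g_{1,s}(\theta),\qquad V_t(\theta)\doteq\sum_{s\le t}g_{0,s}^2(\theta),\qquad \Lambda_t(\theta)\doteq\frac{\varepsilon^2A_t^2(\theta)}{z^2V_t(\theta)}.
$$

Asymptotic theory suggests stopping when $\Lambda_t(\hat\theta_t)$ reaches one. We refine this by a second-order correction. For i.i.d. data, write $g_j\doteq g_{j,1}(\theta^*)$ and

$$
\begin{aligned}
&\mu\doteq\mathbb Eg_1,\qquad v\doteq\mathbb Eg_0^2,\qquad \chi\doteq\frac{g_1}{\mu}-\frac{g_0^2}{v},\qquad \zeta\doteq\frac{2g_1}{\mu}-\frac{g_0^2}{v},\\
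&\lambda\doteq\mathbb E\chi^2,\qquad \gamma\doteq\operatorname{Var}\zeta,\qquad \kappa\doteq\mathbb Eg_0^4/v^2,\\
&\xi\doteq\frac{2\,\mathbb E[g_0^2g_1]}{\mu v}-\frac{\mathbb E[g_1^2+3g_0g_2]}{\mu^2}+\frac{v\,\mathbb Eg_3}{\mu^3},\\
&\omega\doteq z^2\Big(\frac{v\,\mathbb Eg_3}{3\mu^3}-\frac{\mathbb E[g_0g_2]}{\mu^2}\Big)+\frac{\kappa(z^2-3)}6,\\
&k\doteq(z^2+2)\,\xi-\omega-\gamma/2 .
\end{aligned}\tag{3}
$$

The algorithm does not know $k$. It uses the estimate $\hat k_t$, in which each expectation is replaced by the sample mean over $s\le t$, evaluated at $\hat\theta_t$. The design constants are

$$
\nu\doteq\max\{2,\varepsilon^{-2}\},\qquad B\doteq\lceil\nu^{1/5}\rceil,\qquad h\doteq\nu^{-11/20},\qquad \beta\doteq\delta\nu^{-2}.
$$

> **Table 1. Pseudocode: Base rule**
>
> 1. Draw $U$, independently of the data, with density $(1-|u|)_+$.
> 2. At the grid times $t=B,2B,\dots$ compute
> $$L_t\doteq\ln\Lambda_t(\hat\theta_t)+\frac{B/2-\hat k_t-1/\ln\nu}{t},$$
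> with $L_t\doteq\infty$ if $V_t(\hat\theta_t)=0$.
> 3. At the first grid time $T$ with $L_T\ge hU$, propose $\hat\theta_T$.

The base rule has no finite-sample guarantee. To certify its proposal, we sign-perturb the whole experiment, including the stopping decision. For a candidate $\theta$, form the outputs

$$
\varphi_s\theta+\alpha_s(y_s-\varphi_s\theta),\qquad s=1,\dots,t, \tag{4}
$$

where $\{\alpha_s\}$ are i.i.d. uniform signs. Let $e_t(\theta)$ be the probability, over these signs and a fresh $U$, that the base rule applied to (4) makes its proposal by time $t$ and misses $\theta$ by more than $\varepsilon$. This number is determined by the first $t$ observations.

The candidates are restricted to a coarse guard interval,

$$
\mathcal K_t\doteq\Big\{\theta:\Big|\sum_{s\le t}\tanh\Big(\frac{y_s}{\varphi_s}-\theta\Big)\Big|\le\ell_t\sqrt t\Big\},\qquad \ell_t^2\doteq2\ln\frac{2t(t+1)}{\beta}.
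$$

> **Table 2. Pseudocode: Sequential SPS $(\varepsilon,\delta)$**
>
> Run the base rule. After each observation $t=1,2,\dots$:
>
> 1. If $\mathcal K_t$ has length at most $2\varepsilon$, stop and return its midpoint.
> 2. Otherwise, if $t=T$ and $e_t(\theta)\le\delta-\beta$ for all $\theta\in\mathcal K_t$, stop and return $\hat\theta_t$.
> 3. Otherwise, continue.

The event in Step 2 is the complement of a projection of a Borel set, so it is measurable for the completed $\sigma$-algebras.

**Theorem 1.** *Assuming A1 and A2, Sequential SPS satisfies (2) for all $\varepsilon>0$ and $\delta\in(0,1)$. If the pairs $(\varphi_t,w_t)$ are i.i.d., then all moments of $N$ are finite.*

**Proof.** By Hoeffding's inequality, $\mathbb P(\theta^*\notin\mathcal K_t)\le\beta/(t(t+1))$. Hence, with probability at least $1-\beta$, every $\mathcal K_t$ contains $\theta^*$.

Let $\mathcal G$ be generated by all $\varphi_t$ and $|w_t|$. Given $\mathcal G$, the outputs have the same law as (4) with $\theta=\theta^*$. Therefore

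$$
e_t(\theta^*)=\mathbb P\big(T\le t,\ |\hat\theta_T-\theta^*|>\varepsilon\ \big|\ \mathcal G\big).
$$

This sequence is nondecreasing and $\mathcal G$-measurable. Let $t^\circ\doteq\sup\{t\ge0:e_t(\theta^*)\le\delta-\beta\}$. If every $\mathcal K_t$ contains $\theta^*$, an error can occur only in Step 2, and it requires a wrong proposal at a finite time $T\le t^\circ$. Given $\mathcal G$, such a proposal has probability at most $\delta-\beta$. This proves (2).

For i.i.d. data, $u\mapsto\mathbb E\tanh(w_1/\varphi_1+u)$ is odd and has a positive, continuous derivative. Hoeffding's inequality thus gives constants $c,C>0$ such that

$$
\mathbb P\big(\mathcal K_t\not\subseteq[\theta^*-u,\theta^*+u]\big)\le2e^{-cu^2t}\qquad\text{if }\ C\ell_t/\sqrt t\le u\le1. \tag{5}
$$

Taking $u=\min\{\varepsilon,1\}$ shows that $N$ has an exponential tail. $\square$

## 3. Sample complexity of Sequential SPS

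The certificate in Step 2 is valid for any base rule. The difficulty is to pass it without wasting observations. One observation changes the error probability by order $\varepsilon^2$, so $e_t(\theta)$ has to be controlled more finely than that, conditionally on the data and uniformly in $\theta$. The random threshold $hU$ makes this possible. It spreads the stopping time over many grid points, and because it is centered and narrow, its cost vanishes.

The next assumption is needed only for the analysis.

- **A3** *The sequences $\{\varphi_t\}$ and $\{w_t\}$ are i.i.d., $w_1$ has a density $f$, and all moments of $\varphi_1$ and $\psi(w_1)$ are finite.*

A bounded score therefore allows arbitrarily heavy-tailed noise. We assume A1–A3 throughout this section.

### 3.1 Regularity of the data

We fix $\delta$, $\psi$ and the distributions, and let $\varepsilon\to0$. Put

$$
n\doteq\frac{z^2v}{\mu^2\varepsilon^2},\qquad \Theta\doteq\{\theta:|\theta-\theta^*|\le n^{-1/2}\ln n\},\qquad \bar t\doteq\lfloor(2+\delta/c_z)\,n\rfloor .
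$$

Then $B\asymp n^{1/5}$ and $h\asymp n^{-11/20}$. All time indices in the estimates below are at most $\bar t$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\tilde O(b)$ for a quantity that, for every $\eta>0$, is w.o.p. at most $n^\eta b$ in absolute value, simultaneously for all time indices and all $\theta\in\Theta$.

Probabilities and expectations over the signs alone are denoted by $\mathbb P_\alpha$ and $\mathbb E_\alpha$. If a quantity depends on the signs, its bound may also fail, for each $\theta$, on a set of sign patterns with $\mathbb P_\alpha$-probability $O(n^{-D})$ for every $D$. These exceptional patterns come from Hoeffding's inequality, by which $\sum_{s\le t}\alpha_sb_s=\tilde O(\sqrt t)$ for sign-free coefficients $b_s=\tilde O(1)$.

Define

$$
a_s\doteq\frac{g_{0,s}(\theta-\varepsilon)+g_{0,s}(\theta+\varepsilon)}2,\qquad m_s\doteq\frac{g_{0,s}(\theta-\varepsilon)-g_{0,s}(\theta+\varepsilon)}2 .
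$$

**Lemma 2.**

*(a) We have $g_{j,s}=\tilde O(1)$ on $[\theta^*-1,\theta^*+1]$ for $j\le4$. For each monomial $P$ in $g_0,\dots,g_3$, the sum of $P_s(\theta)$ over any $l$ consecutive indices is $l\,\mathbb EP+\tilde O(\sqrt l)$.*

*(b) For some $c>0$, w.o.p., $\sum_{s\le n/2}\sin^2(ua_s)\ge cn\min\{u^2,1\}$ for all $\theta\in\Theta$ and $|u|\le n^2$.*

*(c) W.o.p., $\mathcal K_t\subseteq\Theta$ for $n/2\le t\le2n$. For small $\varepsilon$, Step 1 cannot stop the algorithm by time $2n$. Moreover, $\mathbb EN^2=O(n^3)$.*

**Proof.** (a) The moment assumptions give $\varphi_s=\tilde O(1)$ and $\psi(w_s)=\tilde O(1)$, which implies the first claim. At $\theta^*$, the second follows from Rosenthal's inequality and a union bound. Moving to $\theta\in\Theta$ changes the sum by $\tilde O(ln^{-1/2})=\tilde O(\sqrt l)$.

(b) Choose $M$ so that the event $\{1/M\le|\varphi_s|\le M,\ |w_s|\le M,\ f(w_s)\le M\}$ has probability at least $1/2$. Given $\varphi_s$, the variable $a_s$ is a monotone function of $w_s$, and on this event its derivative is bounded away from zero. So the law of $a_s$ restricted to the event has a bounded density and bounded support, uniformly in $\theta$ and small $\varepsilon$.

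Hence the indicator of the event times $\sin^2(ua_s)/\min\{u^2,1\}$ is bounded, and its mean is bounded away from zero, uniformly in $u$. Apply Hoeffding's inequality on a net of pairs $(u,\theta)$ with mesh $n^{-5}$. The bound extends to all pairs, since the Lipschitz constants are $O(n^2)$.

(c) The first and last claims follow from (5), with $u=n^{-1/2}\ln n$ and $u=\varepsilon$, respectively. Since $\tanh'\le1$, the length of $\mathcal K_t$ is at least $2\ell_t/\sqrt t$. Thus Step 1 needs $t\ge2\varepsilon^{-2}\ln(1/\beta)$, which exceeds $2n$ for small $\varepsilon$. $\square$

### 3.2 Error probability of the perturbed experiments

Fix $\theta\in\Theta$ and run the base rule on (4). In this subsection $L_t$, $T$, $\hat k_t$ and $\hat\theta_t$ refer to that run. The quantities $g_{j,s}$, $A_t$, $V_t$ and $\Lambda_t$ refer to the original data and are evaluated at $\theta$. Let

$$
S_t\doteq\sum_{s\le t}\alpha_sa_s,\qquad M_t\doteq\sum_{s\le t}m_s,\qquad W_t\doteq\sum_{s\le t}a_s^2,\qquad x_t\doteq M_t/\sqrt{W_t}.
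$$

Since $\psi$ is odd, the perturbed estimating function equals $S_t\mp M_t$ at $\theta\pm\varepsilon$. By monotonicity, the error indicator is exactly

$$
\mathbb I_t\doteq\mathbb I(|\hat\theta_t-\theta|>\varepsilon)=\mathbb I(|S_t|>M_t).
$$

We split $L_t$ into a sign-free part $Y_t$ and a quadratic form $X_t$ in the signs:

$$
Y_t\doteq\ln\Lambda_t+\frac{B/2-k-1/\ln\nu}{t},\qquad X_t\doteq\frac{S_t}{\mu t^2}\sum_{s\le t}\alpha_sr_s,
$$

$$
r_s\doteq\frac{2g_{0,s}g_{1,s}}v-\frac{2g_{2,s}}\mu+\frac{g_{0,s}}\mu\Big(\frac{\mathbb Eg_3}\mu-\frac{\mathbb E[g_1^2+g_0g_2]}v\Big).
$$

Let $\zeta_s$ and $\chi_s$ be the copies of $\zeta$ and $\chi$ for observation $s$, evaluated at $\theta^*$. Put $\Delta_t\doteq Y_{t+B}-Y_t$ and $\bar\zeta_t\doteq\sum_{t<s\le t+B}\zeta_s$. Let $\mathcal W$ be the set of grid times $t\in[n/2,2n]$ with $|Y_t|\le2h$. Finally, let $F$ be the distribution function of $hU$. Its density satisfies $F'\le1/h$ and is $h^{-2}$-Lipschitz.

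**Lemma 3.** *For $n/2\le t\le2n$,*

$$
L_t=Y_t+X_t+\tilde O(n^{-3/2}),\qquad X_t=\tilde O(n^{-1}),\qquad \mathbb E_\alpha X_t=\xi/t+\tilde O(n^{-3/2}), \tag{6}
$$

$$
\Delta_t=\bar\zeta_t/t+\tilde O(Bn^{-3/2})=(B/t)\big(1+\tilde O(B^{-1/2})\big). \tag{7}
$$

*W.o.p., $\mathcal W$ consists of $O(n^{1/4})$ consecutive grid times, all equal to $n+\tilde O(\sqrt n)$. Outside the exceptional sign patterns, $T\in\mathcal W$ for every value of $U$, and $T=t\in\mathcal W$ has probability $F(L_t)-F(L_{t-B})$ over $U$. Moreover,*

$$
d_t\doteq F(L_t)-F(Y_t)=F'(Y_t)X_t+\tilde O(n^{-9/10}), \tag{8}
$$

*and $d_t=0$ at the grid times of $[n/2,2n]$ outside $\mathcal W$.*

**Proof.** The perturbation multiplies $g_{j,s}$ by $\alpha_s$ for even $j$ and leaves it unchanged for odd $j$. For $t\ge B$, the perturbed estimating function at $\theta+u$ is therefore $\sum\alpha_sg_{0,s}-uA_t+\tilde O(tu^2)$. By monotonicity and Lemma 2(a), its zero $u=\hat\theta_t-\theta$ satisfies

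$$
u=\tilde O(t^{-1/2}),\qquad u=\frac{\sum\alpha_sg_{0,s}}{\mu t}+\tilde O(1/t)=\frac{S_t}{\mu t}+\tilde O(1/t). \tag{9}
$$

Up to $\tilde O(t^{-1/2})$, the perturbed versions of $A_t$ and $V_t$ at $\theta+u$ are

$$
A_t-u\sum\alpha_sg_{2,s}+\frac{u^2}2\sum g_{3,s},\qquad V_t-2u\sum\alpha_sg_{0,s}g_{1,s}+u^2\sum(g_{1,s}^2+g_{0,s}g_{2,s}). \tag{10}
$$

Every monomial in (3) is unaffected by the signs, so $\hat k_t=k+\tilde O(t^{-1/2})$. Taking logarithms in (10) and inserting (9) gives the first claim in (6). The second is Hoeffding's inequality. The third follows from $\mathbb E_\alpha X_t=\sum a_sr_s/(\mu t^2)$, because at $\theta^*$ the mean of $g_{0,s}r_s$ is $\mu\xi$.

Next,

$$
\Delta_t=2\,\frac{A_{t+B}-A_t}{A_t}-\frac{V_{t+B}-V_t}{V_t}+\tilde O(B^2/n^2).
$$

Lemma 2(a) and $\mathbb E\zeta=1$ turn this into (7).

For $B\le t\le2n$, both $L_t$ and $Y_t$ equal $\ln(t/n)+B/(2t)+\tilde O(t^{-1/2})$. Hence they are below $-1/2$ for $t\le n/2$ and above $1/2$ near $2n$. By (6) and (7), both increase along the grid in between, with steps of order $B/n$. Since $B/n=o(h)$ and $nh/B\asymp n^{1/4}$, the claims on $\mathcal W$, on $T$ and on the vanishing of $d_t$ follow. The Taylor remainder in (8) is $\tilde O(n^{-3/2}h^{-1}+n^{-2}h^{-2})=\tilde O(n^{-9/10})$. $\square$

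**Lemma 4.** *Let $t\ge n/2$, $b_s\doteq a_s/\sqrt{W_t}$ and $Z\doteq\sum_{s\le t}\alpha_sb_s$. Let $R_1,R_2$ be linear forms in $\alpha_1,\dots,\alpha_t$ with coefficients $\tilde O(n^{-1/2})$. Then, uniformly in $x\ge0$,*

$$
\mathbb P_\alpha(|Z|>x)=Q(x)-\frac{x^3-3x}{6}\,p(x)\sum_sb_s^4+\tilde O(n^{-2}), \tag{11}
$$

$$
\mathbb E_\alpha[R_1R_2\,\mathbb I(|Z|>x)]=\mathbb E_\alpha[R_1R_2]\,Q(x)+2xp(x)\,\mathbb E_\alpha[R_1Z]\,\mathbb E_\alpha[R_2Z]+\tilde O(n^{-1}). \tag{12}
$$

**Proof.** We use Esseen's smoothing inequality (Feller, 1971, Section XVI.3). Suppose that a finite positive measure and a signed measure with density bounded by $K$ have equal total mass and Fourier transforms $\Phi_1,\Phi_2$. Then their distribution functions differ by at most an absolute constant times

$$
\int_{|u|\le n^2}\frac{|\Phi_1(u)-\Phi_2(u)|}{|u|}\,du+\frac K{n^2}.
$$

By polarization we may take $R_1=R_2=R=\sum\alpha_sc_s$. For $|u|\le\ln n$, Taylor expansion gives

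$$
\mathbb E_\alpha e^{iuZ}=\prod_s\cos(ub_s)=e^{-u^2/2}\Big(1-\frac{u^4}{12}\sum b_s^4\Big)+\tilde O(u^6n^{-2}),
$$

$$
\begin{aligned}
\mathbb E_\alpha[R^2e^{iuZ}]&=\prod_s\cos(ub_s)\Big[\sum c_s^2\big(1+\tan^2(ub_s)\big)-\Big(\sum c_s\tan(ub_s)\Big)^2\Big]\\
&=e^{-u^2/2}\Big[\sum c_s^2-u^2\Big(\sum c_sb_s\Big)^2\Big]+\tilde O(u^2n^{-1}).
\end{aligned}
$$

For $\ln n\le|u|\le n^2$, use $|\cos x|\le\exp(-\tfrac12\sin^2x)$ and Lemma 2(b). The product of the cosines, even with any two factors removed, is $O(e^{-c\ln^2n})$. Both transforms are thus negligible in this range, and so are their main terms.

The main terms are the transforms of the densities

$$
p(x)\Big(1-\frac{x^4-6x^2+3}{12}\sum b_s^4\Big)\qquad\text{and}\qquad p(x)\Big(\sum c_s^2+(x^2-1)\big(\textstyle\sum c_sb_s\big)^2\Big).
$$

Integrating these over the two tails gives (11) and (12). $\square$

The next lemma shows that the overshoot of the threshold, averaged over $U$, is almost deterministic.

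**Lemma 5.** *We have $\sum_{t\in\mathcal W}F'(Y_t)\Delta_t=1+\tilde O(n^{-1/4})$ and*

$$
\sum_{t\in\mathcal W}\big(F(Y_t)-F(Y_{t-B})\big)Y_t=\frac{B+\gamma}{2n}+\tilde O(n^{-41/40}). \tag{13}
$$

**Proof.** On the interval $[Y_t,Y_{t+B}]$,

$$
\int F'(x)\,dx=F'(Y_t)\Delta_t+O(\Delta_t^2/h^2),\qquad \int(Y_{t+B}-x)F'(x)\,dx=\tfrac12F'(Y_t)\Delta_t^2+O(\Delta_t^3/h^2).
$$

Summing the first identity proves the first claim. Since $hU$ has mean zero, the two identities also show that the left side of (13) minus $(B+\gamma)/(2n)$ equals

$$
\frac12\sum_{t\in\mathcal W}F'(Y_t)\Big(\Delta_t^2-\frac{B+\gamma}n\Delta_t\Big)+\tilde O\Big(\frac{B^2}{n^2h}\Big).
$$

The last term is $\tilde O(n^{-21/20})$. By (7), replacing $\Delta_t$ by $\bar\zeta_t/n$ changes the sum by $\tilde O(Bn^{-3/2})$.

The variables $\bar\zeta_t^2-(B+\gamma)\bar\zeta_t$ are i.i.d. along the grid and do not depend on $\theta$. They have mean zero, and each of their $L^j$ norms is $O(B^{3/2})$. By Rosenthal's inequality, all sums of $O(n^{1/4})$ consecutive terms are $\tilde O(B^{3/2}n^{1/8})$. As $Y_t$ increases, the weights $F'(Y_t)$ have total variation at most $2/h$. Summation by parts bounds the remaining sum by $\tilde O(n^{-2}h^{-1}B^{3/2}n^{1/8})=\tilde O(n^{-41/40})$. $\square$

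We can now show that the certificate is passed.

**Lemma 6.** *Uniformly in $\theta\in\Theta$,*

$$
e_{\lfloor2n\rfloor}(\theta)=\delta-\frac{c_z}{n\ln\nu}+\tilde O(n^{-41/40}).
$$

**Proof.** By Lemma 3 and summation by parts, up to a negligible term,

$$
e_{\lfloor2n\rfloor}(\theta)=\sum_{t\in\mathcal W}\big(F(Y_t)-F(Y_{t-B})\big)\,\mathbb E_\alpha\mathbb I_t+\sum_{t\in\mathcal W}\mathbb E_\alpha\big[d_t(\mathbb I_t-\mathbb I_{t+B})\big]. \tag{14}
$$

The second sum is the bias caused by the dependence of the stopping time on the signs.

*The first sum.* Taylor expansion gives $a_s=g_{0,s}+\varepsilon^2g_{2,s}/2+\tilde O(\varepsilon^3)$ and $m_s=\varepsilon g_{1,s}+\varepsilon^3g_{3,s}/6+\tilde O(\varepsilon^4)$. Hence, for $t\ge n/2$,

$$
\ln\frac{x_t^2}{z^2}=\ln\Lambda_t+\varepsilon^2\Big(\frac{\mathbb Eg_3}{3\mu}-\frac{\mathbb E[g_0g_2]}v\Big)+\tilde O(n^{-3/2}). \tag{15}
$$

On $\mathcal W$ this is $O(h)$. We have $Q(ze^{u/2})=\delta-c_zu+O(u^2)$ and $\varepsilon^2=z^2v/(\mu^2n)$. So (11) gives, for $t\in\mathcal W$,

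$$
\mathbb E_\alpha\mathbb I_t=\delta-c_z\Big(Y_t+\frac{k+1/\ln\nu-B/2+\omega}{n}\Big)+\tilde O(n^{-11/10}).
$$

The weights in the first sum are nonnegative and add up to one. By (13), that sum equals

$$
\delta-\frac{c_z}n\Big(k+\frac1{\ln\nu}+\frac\gamma2+\omega\Big)+\tilde O(n^{-41/40}). \tag{16}
$$

*The second sum.* Over one block, $S_t$ and $M_t$ change by $\tilde O(\sqrt B)$. Therefore (11) gives $\mathbb P_\alpha(\mathbb I_t\ne\mathbb I_{t+B})=\tilde O(n^{-2/5})$. By (8), replacing $d_t$ by $F'(Y_t)X_t$ costs $\tilde O(n^{1/4-9/10-2/5})=\tilde O(n^{-21/20})$ in total.

For $t'\in\{t,t+B\}$, formula (12) with $Z=S_{t'}/\sqrt{W_{t'}}$ yields

$$
\mathbb E_\alpha[X_t\mathbb I_{t'}]=\mathbb E_\alpha[X_t]\Big(Q(x_{t'})+\frac{W_t}{W_{t'}}\,2x_{t'}p(x_{t'})\Big)+\tilde O(n^{-2}).
$$

The derivative of $Q(x)+2xp(x)$ is $-2x^2p(x)$. By (7), (15) and Lemma 2(a), up to relative errors $\tilde O(B^{-1/2})$,

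$$
x_{t+B}-x_t=\frac z2\Delta_t,\qquad 1-\frac{W_t}{W_{t+B}}=\Delta_t .
$$

Together with (6), this gives

$$
\mathbb E_\alpha\big[X_t(\mathbb I_t-\mathbb I_{t+B})\big]=\frac{\Delta_t}n\Big(c_z(z^2+2)\,\xi+\tilde O(B^{-1/2})\Big).
$$

By Lemma 5, the second sum in (14) is $c_z(z^2+2)\xi/n+\tilde O(n^{-21/20})$. Adding (16) and using the definition of $k$ completes the proof. $\square$

### 3.3 Expected sample size

**Theorem 7.** *Assuming A1–A3, the sample size of Sequential SPS satisfies, as $\varepsilon\to0$ and uniformly in $\theta^*$,*

$$
\mathbb EN=\frac{z^2v}{\mu^2\varepsilon^2}+(1+z^2)\,\xi-\omega-\lambda+o(1).
$$

**Proof.** The law of $N$ does not depend on $\theta^*$. The data have the same law as (4) with $\theta=\theta^*$, so Lemma 3 also describes the actual run.

Since $e_t$ is nondecreasing in $t$ and $\beta=O(n^{-2})$, Lemmas 2(c), 3 and 6 show that $N=T\le2n$ w.o.p. Let $T'\doteq\min\{T,\lfloor2n\rfloor\}$. As $\mathbb EN^2=O(n^3)$, the Cauchy–Schwarz inequality and Wald's identity give

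$$
\mathbb EN=\mathbb ET'+o(1)=\mathbb E\sum_{s\le T'}\zeta_s+o(1).
$$

Apply the identity $a^2/b=2a-b+(a-b)^2/b$ to $a=A_t(\theta^*)/\mu$ and $b=V_t(\theta^*)/v$:

$$
n\Lambda_t(\theta^*)=\sum_{s\le t}\zeta_s+\frac{v}{V_t(\theta^*)}\Big(\sum_{s\le t}\chi_s\Big)^2 .
$$

For $T\in\mathcal W$ we have $T=n+\tilde O(\sqrt n)$ and $\Lambda_T=1+\ln\Lambda_T+O(h^2)$. Since $\mathbb E\chi=0$,

$$
\sum_{s\le T}\zeta_s=n+nY_T-\frac B2+k+\frac1{\ln\nu}-\frac1n\Big(\sum_{s\le n}\chi_s\Big)^2+\tilde O(n^{-1/10}). \tag{17}
$$

By summation by parts, the average of $Y_T$ over $U$ is the left side of (13) minus $\sum_{t\in\mathcal W}d_t\Delta_t$. Averaging also over the signs, and using (6), (8) and Lemma 5, we obtain

$$
\frac{B+\gamma}{2n}-\frac\xi n+\tilde O(n^{-41/40}).
$$

Now integrate (17) over the event on which these estimates hold. Its complement contributes $o(1)$ to the means of $\sum_{s\le T'}\zeta_s$ and $(\sum_{s\le n}\chi_s)^2$, whose second moments grow polynomially. Thus $\mathbb EN=n+k+\gamma/2-\xi-\lambda+o(1)$, which is the claim. $\square$

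**Corollary 8.** *Assume A1–A3 with $\psi(x)=x$. Let $\sigma^2\doteq\mathbb Ew_1^2$, $\kappa_w\doteq\mathbb Ew_1^4/\sigma^4$ and $\kappa_\varphi\doteq\mathbb E\varphi_1^4/(\mathbb E\varphi_1^2)^2$. Then*

$$
\mathbb EN=\frac{z^2\sigma^2}{\varepsilon^2\,\mathbb E\varphi_1^2}+\kappa_\varphi\Big(z^2+2-\frac{\kappa_w(z^2+3)}6\Big)+o(1).
$$

**Proof.** Here $\xi=\kappa_\varphi$, $\omega=\kappa_\varphi\kappa_w(z^2-3)/6$ and $\lambda=\kappa_\varphi(\kappa_w-1)$. $\square$

The algorithm in this corollary uses none of $\sigma$, $\kappa_w$ and $\kappa_\varphi$.

## 4. Optimality and the price of being distribution-free

We now consider the case in which the score matches the noise.

- **A4** *The noise density is positive and continuously differentiable, and $-f'/f=\psi$.*

This covers, for example, the Gaussian and logistic densities. Consider the infimum of $\sup_{\theta^*}\mathbb EN$, computed under $f$ and the given law of the regressors, over two classes of procedures:

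- $\mathcal N_{\rm free}(\varepsilon)$ is the infimum over all distribution-free procedures.
- $\mathcal N_{\rm known}(\varepsilon)$ is the infimum over all procedures that satisfy (2) for every $\theta^*$, but only for these particular distributions.

Assume A1–A4. Integration by parts gives $\mathbb E[u'(w_1)]=\mathbb E[u(w_1)\psi(w_1)]$ for $u=\psi,\ \psi^3,\ \psi''$ and $\psi\psi'$. With $\tau\doteq\mathbb Eg_3/\mu^2$, it follows that

$$
v=\mu,\qquad \frac{\mathbb E[g_0^2g_1]}{\mu^2}=\frac\kappa3,\qquad \frac{\mathbb E[g_0g_2]}{\mu^2}=\tau,\qquad \frac{\mathbb Eg_1^2}{\mu^2}=\frac\kappa3-\tau,\qquad \lambda=\frac{2\kappa}3-\tau. \tag{18}
$$

### 4.1 A weighted posterior

A distribution-free procedure is valid conditionally on the regressors and the absolute noise values. Its errors may therefore be weighted by any positive function of these. We use a weight based on the discrepancy between the two usual estimates of Fisher information, which is the statistic of White's (1982) misspecification test.

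Let $\mathcal V\doteq\{t:|t-n|\le n^{4/5}\}$ and $t_0\doteq\min\mathcal V$. Fix $r>0$ and $d\in\{0,(1+z^2)/2\}$, and define

$$
H(\theta)\doteq\frac{A_{t_0}(\theta)-V_{t_0}(\theta)}{\mu\sqrt n},\qquad G(x)\doteq r\tanh\frac xr,\qquad \varpi(\theta)\doteq1-\frac{d\,G(H(\theta))}{\sqrt n}.
$$

For large $n$, $\varpi$ takes values in $[1/2,2]$. Set $\varpi_t\doteq\varpi$ for $t\in\mathcal V$, and $\varpi_t\doteq1$ otherwise. For $t\ge1$, consider the probability density in $\theta$ proportional to

$$
\varpi_t(\theta)\prod_{s\le t}f(y_s-\varphi_s\theta). \tag{19}
$$

Let $q_t$ be its smallest mass outside an interval of length $2\varepsilon$, and $q_t^\circ$ its mass outside $[\hat\theta_t-\varepsilon,\hat\theta_t+\varepsilon]$. Put $q_0\doteq1$. We write $\mathbb E_\rho$ for expectation when $\theta^*$ is uniform on $[-\rho,\rho]$, and $\mathbb I_{\rm err}\doteq\mathbb I(|\tilde\theta-\theta^*|>\varepsilon)$.

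The first lemma is the usual flat-prior argument.

**Lemma 9.** *For every procedure and fixed $\varepsilon$ and $t$,*

$$
\liminf_{\rho\to\infty}\ \mathbb E_\rho\big[\varpi_t(\theta^*)(\mathbb I_{\rm err}-q_t)\,\mathbb I(N=t)\big]\ge0 .
$$

*If $t\ge1$, $\tilde\theta=\hat\theta_N$, and $q_t$ is replaced by $q_t^\circ$, then the limit is zero.*

**Proof.** For $t=0$ the expectation is at least $-\varepsilon/\rho$. For $t\ge1$, integrate over $\theta^*$ first, with the data and the auxiliary randomness fixed. The integral over the whole line is nonnegative by the definition of $q_t$, and it is zero in the second case.

Replace the restriction $|\theta^*|\le\rho$ by $|\hat\theta_t|\le\rho$, so that the inner integral does run over the whole line. The law of $\hat\theta_t-\theta^*$ does not depend on $\theta^*$. Hence this replacement changes the expectation by at most $2\,\mathbb E\min\{|\hat\theta_t-\theta^*|/\rho,\,2\}$, which tends to zero. $\square$

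Let $\Psi(x)\doteq Q(z\sqrt x)$. This function is strictly convex, with

$$
\Psi(1)=\delta,\qquad \Psi'(1)=-c_z,\qquad \Psi''(1)=c_z(1+z^2)/2 .
$$

From now on $H$, $\varpi$ and $g_{j,s}$ without an argument are evaluated at $\theta^*$. Let $J_t\doteq A_t(\theta^*)/\mu$, a random walk with unit mean increments, and

$$
\Xi\doteq\frac{\tau(z^2+3)}{12}-\frac1{n\mu^2}\sum_{s\le n}g_{0,s}\sum_{s\le n}g_{2,s}+\frac\tau{2n\mu}\Big(\sum_{s\le n}g_{0,s}\Big)^2 .
$$

Then $\Xi=\tilde O(1)$, and (18) gives $\mathbb E\,\Xi\to\tau(z^2-3)/12$.

**Lemma 10.** *W.o.p., $q_t\ge\Psi(J_t/n)-o(1)$ for all $t\le n/2$. For $t\ge n/2$, $q_t=\Psi(J_t/n)+\tilde O(1/n)$. For $t\in\mathcal V$, both $q_t$ and $q_t^\circ$ equal*

$$
\Psi(J_t/n)-\frac{c_z}n\big(\Xi-d\lambda G'(H)\big)+\tilde O(n^{-11/10}). \tag{20}
$$

**Proof.** For $1\le t<\sqrt n$, the second derivative of the log-likelihood is $\tilde O(\sqrt n)$ on the whole line. The density (19), normalized, is then $\tilde O(n^{1/4})$, so $q_t\ge1-\tilde O(n^{-1/4})$.

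For $t\ge\sqrt n$, use the variable $x=(\theta-\hat\theta_t)A_t(\hat\theta_t)^{1/2}$. Since $\mathbb Eg_2=0$, (9) gives $\sum_{s\le t}g_{2,s}(\hat\theta_t)=\tilde O(\sqrt t)$. Up to a constant, the log-likelihood on $|x|\le\ln n$ is

$$
-\frac{x^2}2+b_3x^3-\frac{\tau x^4}{24\,t}+\tilde O(t^{-3/2}),\qquad b_3=\tilde O(1/t). \tag{21}
$$

By concavity of the log-likelihood and the bounds on $\varpi_t$, the mass of $|x|>\ln n$ is negligible.

In the new variable the half-length $\varepsilon$ becomes $x_0$, where $x_0^2=z^2A_t(\hat\theta_t)/(n\mu)$. By (10), $A_t(\hat\theta_t)/\mu=J_t+\tilde O(1)$. For $t\notin\mathcal V$, the density is within $\tilde O(1/t)$ of $p$ in total variation, which proves the claims for these $t$.

Let $t\in\mathcal V$. Changing the upper limit from $t$ to $n$ changes a centered sum by $\tilde O(n^{2/5})$. Thus (9) and (10) give

$$
A_t(\hat\theta_t)/\mu=J_t+\Xi-\tau(z^2+3)/12+\tilde O(n^{-1/10}). \tag{22}
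$$

At $\theta^*$, the first derivative of $g_{1,s}(\theta)-g_{0,s}^2(\theta)$ has mean zero by symmetry. By (18), the second derivative has mean $\mathbb E[g_3-2g_1^2-2g_0g_2]=-\lambda\mu^2$. So $H(\hat\theta_t)=H+\tilde O(n^{-1/2})$, and on $|x|\le\ln n$,

$$
\ln\varpi(\theta)=\text{const}+b_1x+\frac{d\lambda G'(H)}{2n}\,x^2+\tilde O(n^{-6/5}),\qquad b_1=\tilde O(1/n). \tag{23}
$$

By (21) and (23), up to $\tilde O(n^{-6/5})$ in total variation, the density is $p(x)(1+P(x)/n)$, where $P$ is a quartic polynomial with coefficients $\tilde O(1)$ and $\int Pp=0$.

Moving the center of the interval from $0$ to $u$ loses Gaussian mass at least $c\min\{u^2,1\}$. It gains at most $\tilde O(1/n)\min\{|u|,1\}$ through $P$. The net gain is at most $\tilde O(n^{-2})$, so $q_t=q_t^\circ+\tilde O(n^{-6/5})$.

For the centered interval the odd terms cancel. The integrals of $(x^2-1)p(x)$ and $(x^4-3)p(x)$ over $|x|>z$ are $2c_z$ and $2c_z(z^2+3)$. Therefore

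$$
q_t^\circ=Q(x_0)+\frac{c_z}n\Big(d\lambda G'(H)-\frac{\tau(z^2+3)}{12}\Big)+\tilde O(n^{-6/5}).
$$

Substituting (22) proves (20). $\square$

### 4.2 The optimal sample complexity

**Theorem 11.** *Assuming A1–A4, as $\varepsilon\to0$,*

$$
\mathcal N_{\rm known}(\varepsilon)=\frac{z^2}{\mu\varepsilon^2}-\frac{\tau(z^2-3)}{12}+o(1),
$$

$$
\mathcal N_{\rm free}(\varepsilon)=\mathcal N_{\rm known}(\varepsilon)+\frac{1+z^2}4\,\lambda+o(1).
$$

*Here $\mu$ is the Fisher information of one observation, and $(1+z^2)\lambda/4$ equals (1). Sequential SPS attains $\mathcal N_{\rm free}(\varepsilon)$ up to $o(1)$.*

**Proof.** Formula (1) follows from $f''/f=\psi^2-\psi'$ and $\mu=\mathbb E\varphi_1^2\int(f')^2/f$.

*Lower bounds.* We may assume that $N$ is almost surely finite for every $\theta^*$. For $\mathcal N_{\rm known}$ take $d=0$, and for $\mathcal N_{\rm free}$ take $d=(1+z^2)/2$. In both cases

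$$
\mathbb E[\varpi\,(\mathbb I_{\rm err}-\delta)]\le0\qquad\text{for every }\theta^*. \tag{24}
$$

For $d=0$ this is (2). In the second case, condition on the $\sigma$-algebra $\mathcal G$ from the proof of Theorem 1. The conditional law of the data satisfies A1 and A2, so the conditional error probability is at most $\delta$. As $\varpi$ is positive and $\mathcal G$-measurable, (24) follows.

Let $N'\doteq\min\{N,\bar t\}$ and redefine $q_{\bar t}\doteq0$. Put

$$
D_t\doteq\frac n{c_z}\Big(\varpi\,(q_t-\delta)-\frac{dr}{\sqrt n}\,\mathbb I(t\notin\mathcal V)\Big).
$$

Since $|\varpi-1|\le dr/\sqrt n$, inequality (24) and Lemma 9 imply

$$
\limsup_{\rho\to\infty}\mathbb E_\rho D_{N'}\le0. \tag{25}
$$

We claim that w.o.p., simultaneously for all $t\le\bar t$,

$$
D_t\ge n-J_t-\Xi+d\lambda G'(H)-\frac d2\,G^2(H)-o(1), \tag{26}
$$

where the $o(1)$ term is deterministic. There are three cases.

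For $t\in\mathcal V$, let $R\doteq(J_t-n)/\sqrt n$. Expanding $\Psi$ in (20) and multiplying by $\varpi$ gives

$$
D_t=n-J_t-\Xi+d\lambda G'(H)+d\,G(H)R+\frac{1+z^2+o(1)}4R^2+o(1).
$$

Since $G$ is bounded, minimizing over $R$ gives (26) for either value of $d$.

For $t\notin\mathcal V$ with $t<\bar t$, we have $|J_t-n|\ge n^{4/5}/2$. At $J_t/n$, the function $\Psi$ therefore exceeds its tangent at one by at least $cn^{-2/5}$, and by at least $c$ if $t\le n/2$. This gap dominates both the errors in Lemma 10 and the $O(n^{-1/2})$ effect of the weight. Hence $D_t\ge n-J_t+c'n^{3/5}$, which implies (26).

For $t=\bar t$, we have $D_t=-(\delta/c_z+o(1))n$ and $n-J_t=-(1+\delta/c_z+o(1))n$. So (26) holds here as well.

Now evaluate (26) at $N'$ and take expectations. Wald's identity gives $\mathbb EJ_{N'}=\mathbb EN'$. The exceptional event contributes $o(1)$, since all terms have polynomially bounded second moments. This is uniform in $\theta^*$, because the joint law of the processes in (26) does not depend on it.

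Also, $\mathbb EH^2\le\lambda$ gives $\mathbb EG^2(H)\le\lambda$ and $\mathbb EG'(H)\ge1-\lambda/r^2$. With (25) we obtain

$$
\sup_{\theta^*}\mathbb EN\ \ge\ n-\frac{\tau(z^2-3)}{12}+\frac{d\lambda}2-\frac{d\lambda^2}{r^2}-o(1),
$$

uniformly over the procedures. Letting $\varepsilon\to0$ and then $r\to\infty$ proves both lower bounds.

*Upper bound for $\mathcal N_{\rm free}$.* By (18), $\xi=\kappa/3-\tau$ and $\omega=-2z^2\tau/3+\kappa(z^2-3)/6$. Hence

$$
(1+z^2)\xi-\omega-\lambda=\frac{\kappa(1+z^2)}6-\frac{\tau z^2}3=\frac{1+z^2}4\lambda-\frac{\tau(z^2-3)}{12}.
$$

Theorems 1 and 7 show that Sequential SPS attains the lower bound.

*Upper bound for $\mathcal N_{\rm known}$.* Take $d=0$. Let $N_\pm$ be the first $t\in\mathcal V$ with $A_t(\hat\theta_t)/\mu\ge n\pm n^{1/4}$, or $\max\mathcal V$ if there is none, and return $\hat\theta_{N_\pm}$. The error probabilities of these two rules do not depend on $\theta^*$, so by Lemma 9 they equal $\mathbb Eq^\circ_{N_\pm}$.

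By (22) and Lemma 2(a), $J_{N_\pm}=n\pm n^{1/4}+\tilde O(1)$. Thus (20) and Wald's identity give

$$
\mathbb Eq^\circ_{N_\pm}=\delta-\frac{c_z}n\big(\mathbb EN_\pm-n+\mathbb E\,\Xi+o(1)\big).
$$

For small $\varepsilon$, one of these probabilities is below $\delta$ and the other is above it. Choose between the two rules at random so that the error probability is exactly $\delta$. The resulting procedure has $\mathbb EN=n-\mathbb E\,\Xi+o(1)$, as required. $\square$

The algorithm does not change if $\psi$ is multiplied by a positive constant. Consequently, its least-squares version is optimal up to $o(1)$ for Gaussian noise of every variance. For $\varphi_t\equiv1$, its excess is $(1+z^2)/2$, the classical cost of not knowing the variance of a Gaussian noise. Extending that guarantee to all independent symmetric noises therefore costs no further observations in the limit.

## 5. Numerical examples

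Table 3 evaluates the limiting constants of Theorem 11 for $\delta=0.05$, where $z^2\approx3.841$. The values come from the formulas, not from simulation.

**Table 3. Limiting numbers of extra observations at 95% confidence**

| Noise | Regressors | $\lambda$ | $\tau$ | $\mathcal N_{\rm known}-n$ | $\mathcal N_{\rm free}-\mathcal N_{\rm known}$ |
|---|---|---|---|---|---|
| Gaussian | constant | $2$ | $0$ | $0$ | $2.42$ |
| Logistic | constant | $9/5$ | $-3/5$ | $0.04$ | $2.18$ |
| Gaussian | centered Gaussian | $6$ | $0$ | $0$ | $7.26$ |

The experiments of Szentpéteri and Csáji (2023) use uniform noise, for which $\kappa_w=9/5$. For a constant in such noise, Corollary 8 gives $\mathbb EN=z^2\sigma^2/\varepsilon^2+3.79+o(1)$, with the constant rounded.

For comparison, take their fixed-sample bound with SPS parameters $m=20$ and $q=1$. For small $\varepsilon$, it places the $95\%$ SPS interval within $\varepsilon$ of $\theta^*$, with probability $0.95$, after about $4\ln(1520)\,\sigma^2/\varepsilon^2\approx29.3\,\sigma^2/\varepsilon^2$ observations. The two criteria are not identical, and using their bound to plan an experiment requires knowing $\sigma$.

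## 6. Conclusions

We have determined the sample complexity of distribution-free identification of a scalar parameter up to a vanishing fraction of one observation, for smooth log-concave noise densities. The optimum is attained by sign-perturbing the entire sequential experiment. A guarantee for all independent symmetric noises costs the number of observations in (1), which does not grow with the required accuracy.

The confidence guarantee is non-asymptotic, whereas the sample size formulas are limits as $\varepsilon\to0$, and our bounds on their remainders decrease slowly. Optimality at a given density requires its score, although a wrong score never affects validity. The certificate is defined through all sign patterns, and we have not addressed its efficient computation. These points, and the extension to several parameters and closed-loop systems, remain open.
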